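# Computational Limits of Density-Convoluted Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— The density-convoluted support vector machine (DCSVM) smooths the hinge loss with a kernel so that sparse classifiers can be fitted by generalized coordinate descent (GCD). We study how far its computational guarantees can be improved under the elastic-net penalty. The unsmoothed problem can be solved exactly in polynomial time. In contrast, for every kernel that is twice continuously differentiable and nonconstant on some interval, finding an exact predicted label is at least as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. For the Epanechnikov kernel we prove three further results. First, exact variable selection is polynomial-time equivalent to PosSLP. Second, on an explicit well-conditioned data set, GCD omits a selected variable for a number of cycles that is exponential in the dimension. Third, with an unpenalized intercept, GCD need not converge linearly. For sample size $n$ and bandwidth $h<1$, its worst asymptotic objective error after $r$ cycles is exactly $n^2h/(4r^3)$. This error is attained on almost every standardized data set with two equal classes and $n\ge4$, for an open set of penalty parameters.**

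***Index Terms*— Computational complexity, coordinate descent, DCSVM, lower bounds, PosSLP, variable selection.**

## I. Introduction

A sparse classifier fitted to high-dimensional data is used to label new subjects and to report which predictors matter. Both outputs are defined through the minimizer of a convex function. Statistical theory describes that minimizer, whereas software returns an iterate of an algorithm. It is therefore of interest to know how hard it is to obtain the outputs that the theory refers to.

A standard method is the elastic-net support vector machine (SVM) [20]. Given observations $(y_i,\mathbf x_i)\in\{-1,1\}\times\mathbb R^p$, it solves

$$\min_{\beta_0,\boldsymbol\beta}\ \frac1n\sum_{i=1}^nL\big(y_i(\beta_0+\mathbf x_i^{\mathrm T}\boldsymbol\beta)\big)+\lambda_0\|\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1,\tag{I.1}$$

where $L(v)=(1-v)_+$. This is a convex quadratic program, so it can be solved exactly in polynomial time for rational input [12]. However, the kink of $L$ makes it unsuitable for coordinate descent.

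Recently, Wang, Zhou, Gu, and Zou [19] replaced $L$ by its convolution with a Gaussian or Epanechnikov kernel. They called the result the density-convoluted SVM (DCSVM), bounded its estimation error, and fitted it by the generalized coordinate descent (GCD) algorithm of [21]. Their Theorem 2 gives linear convergence of GCD. For the Epanechnikov kernel, its proof uses a ridge penalty on all coordinates, including the intercept. The method has since been extended to decentralized computation [5] and to inference [22]. Two questions remain. Can linear convergence be strengthened to exact solution in polynomial time, as for (I.1)? Does linear convergence hold for the elastic-net DCSVM as it is defined, with an unpenalized intercept?

In this paper, we first show that smoothing can encode arbitrary arithmetic. For every kernel that is twice continuously differentiable and nonconstant on some interval, exact prediction is PosSLP-hard, even for small integer data and a strong ridge penalty. For the Epanechnikov kernel we give a matching upper bound: exact variable selection is possible in polynomial time if and only if PosSLP is solvable in polynomial time. We then prove unconditional results for GCD with that kernel. It can need exponentially many cycles to find the selected variables. Moreover, the answer to the second question is negative, and we find the sharp rate together with its constant.

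PosSLP was introduced in [1]. Hardness results based on it are known for semidefinite programming [17] and Nash equilibria [7], where constraints or best responses enforce the arithmetic. Our problem is unconstrained and has a single fixed loss, so each gate also acts back on its inputs. We control this feedback by a symmetric design of the data. The exponential lower bounds in [8] and [14] concern entire regularization paths, each point of which is computable in polynomial time. The slow examples in [9] concern the dual of the unsmoothed SVM. We are not aware of an earlier PosSLP-hardness result for fitting a convex margin classifier.

## II. Density-Convoluted SVM and Exact Computation

### A. Notation and Definitions

Write $\mathbf b=(\beta_0,\boldsymbol\beta)$, and let $v_i(\mathbf b)=y_i(\beta_0+\mathbf x_i^{\mathrm T}\boldsymbol\beta)$ be the $i$th margin. Let $\mathbf X_j$ be the $j$th column of the design matrix, and put $x_{i0}=1$. We assume that both labels occur and that no column is zero. The standard basis vectors are $\mathbf e_j$, the vector of ones is $\mathbf 1$, and $S(t,\lambda)=\operatorname{sign}(t)(|t|-\lambda)_+$. Polynomial time refers to a Turing machine with rational input written in binary.

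### B. Elastic-Net DCSVM

A kernel $K$ is a symmetric probability density with a finite first moment. For a bandwidth $h>0$, define

$$L_h(v)=\int(t-v)_+\frac1hK\Big(\frac{t-1}h\Big)\mathrm dt,\qquad \alpha(v)=-L_h'(v)=\int_{-\infty}^{(1-v)/h}K(t)\,\mathrm dt.$$

The function $\alpha$ is nonincreasing and uniformly continuous. It takes values in $[0,1]$, and $\alpha(0)\ge1/2$. The elastic-net DCSVM [19, (II.3)] minimizes

$$F(\mathbf b)=\frac1n\sum_{i=1}^nL_h(v_i(\mathbf b))+\lambda_0\|\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1.\tag{II.1}$$

Throughout, $\lambda_0>0$ and $\lambda\ge0$. Since $L_h\ge L$, the sublevel sets of $F$ are bounded and its minimum $F^*$ is attained. The slope vector $\hat{\boldsymbol\beta}$ is unique, while the minimizing intercepts form a compact interval $I$. Define the scores

$$g_j(\mathbf b)=\frac1n\sum_{i=1}^n\alpha(v_i(\mathbf b))\,y_ix_{ij},\qquad 0\le j\le p.$$

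Then $\mathbf b$ is a minimizer if and only if

$$g_0(\mathbf b)=0,\qquad 2\lambda_0\beta_j=S(g_j(\mathbf b),\lambda)\quad(1\le j\le p).\tag{II.2}$$

For the Epanechnikov kernel $K(t)=\frac34(1-t^2)_+$, we call $(1-h,1+h)$ the *window*. Here $\alpha=1$ to the left of the window, $\alpha=0$ to its right, and

$$1-\alpha(1-h+t)=\alpha(1+h-t)=\frac{t^2(3h-t)}{4h^3},\qquad 0\le t\le2h.\tag{II.3}$$

The function $L_h''$ is Lipschitz, vanishes outside the window, and is bounded by $c_h=3/(4h)$.

### C. Straight-Line Programs

A straight-line program starts from $q_0=1$. For $k=1,\dots,D$, it defines $q_k$ as the sum, difference, or product of two earlier terms. Its value is $q_D$, which may have exponentially many digits. *PosSLP* is the problem of deciding whether the value of a given program is positive.

An oracle for PosSLP allows one to simulate polynomially many exact arithmetic operations and comparisons [1]. Indeed, each number can be stored as a quotient of two programs, and each comparison becomes a sign query. The sum-of-square-roots problem reduces to PosSLP, and PosSLP lies in the counting hierarchy [1]. To our knowledge, it is not known to lie in NP. Conditional evidence of its intractability is given in [4].

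## III. Theoretical Studies

Our lower bound needs only a local condition on the kernel.

*Assumption 1:* There is an open interval on which $K$ is twice continuously differentiable and not constant.

The Gaussian, Epanechnikov, logistic, Laplace, and triangular kernels all satisfy Assumption 1.

*Theorem 1:* Fix a kernel satisfying Assumption 1 and a bandwidth $h>0$. There is a constant $c>0$ such that any straight-line program, with value $q$, can be converted in polynomial time into a data set with $x_{ij}\in\{0,\pm1,\pm2\}$, a rational $\lambda_0\ge cp$, and a point $\mathbf x_{\mathrm{new}}\in\{0,\pm1\}^{p-1}$ with the following properties.

1. For $\lambda=2\alpha(0)/n$, we have $\hat\beta_p\ne0$ if and only if $q>0$.
2. Suppose that the last predictor is deleted. For every $\lambda\in[0,2/n]$, the minimizer of (II.1) is unique. The decision value $\hat\beta_0+\mathbf x_{\mathrm{new}}^{\mathrm T}\hat{\boldsymbol\beta}$ is positive if $q>0$ and negative otherwise.

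The hardness is not caused by poor conditioning. The optimal intercept is zero by symmetry, so the theorem is unchanged if the intercept also carries a ridge penalty. If $K$ is bounded and continuous, then $\lambda_0\ge cp$ bounds the condition number of the Hessian in $\boldsymbol\beta$ of the smooth part of $F$ by a constant. The proof also applies to the logistic loss, for which $\alpha(0)=1/2$. Thus exact prediction and exact variable selection are PosSLP-hard for elastic-net logistic regression as well.

For the Epanechnikov kernel, Theorem 1 identifies the complexity exactly.

*Theorem 2:* Let $K$ be the Epanechnikov kernel. Given rational data, rational $h,\lambda_0>0$ and $\lambda\ge0$, the signs of $\hat\beta_1,\dots,\hat\beta_p$, including which of them vanish, can be found in polynomial time with an oracle for PosSLP. Consequently, deciding whether a given variable is selected is equivalent to PosSLP under polynomial-time Turing reductions.

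Some condition like Assumption 1 is needed for the lower bound.

*Corollary 1:* Fix a rational $h>0$ and a kernel with finitely many polynomial pieces, having rational coefficients and breakpoints. If the kernel is a step function, exact variable selection in (II.1) is possible in polynomial time. Otherwise it is PosSLP-hard.

Step kernels give piecewise quadratic losses, the class used in [16] to obtain piecewise linear solution paths. Within the family of Corollary 1, they are the only kernels that keep the exact polynomial-time solvability of the SVM, unless PosSLP is solvable in polynomial time.

## IV. Computation

In this section $K$ is the Epanechnikov kernel, and no complexity assumption is made. Put $c_j=c_h\|\mathbf X_j\|_2^2/n$. One cycle of GCD [19], [21] performs the updates

$$\beta_j\leftarrow\frac{S(c_j\beta_j+g_j(\mathbf b),\lambda)}{c_j+2\lambda_0}\quad(j=1,\dots,p),\qquad \beta_0\leftarrow\beta_0+\frac{g_0(\mathbf b)}{c_h},\tag{IV.1}$$

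where each score is evaluated at the current point. Let $\mathbf b^r$ be the iterate after $r$ cycles.

*Theorem 3:* For every $k\ge1$ there is a data set with $p=2k+1$, $n=4k+4$, and $x_{ij}\in\{0,\pm\frac25,\pm\frac12,\pm1\}$ such that the following holds for $h=1/2$ and $\lambda_0=\lambda=1/n$. The Hessian in $\boldsymbol\beta$ of the smooth part of $F$ has condition number at most $13$ everywhere, and every coordinate of $\hat{\boldsymbol\beta}$ is positive. However, there are $k$ coordinates such that GCD, started at zero, keeps the $j$th of them at zero throughout the first $2^j$ cycles, for $j=1,\dots,k$.

Known bounds on the time needed to identify a sparsity pattern are logarithmic in a nondegeneracy gap [15]. In a quadratic program, the nonzero gaps are at worst exponentially small in the input size. The data in Theorem 3 have doubly exponentially small coefficients.

We next describe all possible rates of convergence. Let $\Delta_r=F(\mathbf b^r)-F^*$, and let $d_r$ be the Euclidean distance from $\mathbf b^r$ to the set of minimizers.

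*Theorem 4:* For every data set, all $h,\lambda_0>0$ and $\lambda\ge0$, and every starting point, exactly one of the following holds.

1. Both $d_r$ and $\Delta_r$ tend to zero at least geometrically.
2. There is an integer $\nu\ge1$ such that

$$\lim_{r\to\infty}r\,d_r=\frac{nh}{\nu},\qquad\lim_{r\to\infty}r^3\Delta_r=\frac{n^2h}{4\nu^2}.\tag{IV.2}$$

The first alternative holds whenever some optimal margin lies in the window.

The exponent $3$ is the one associated with cubic growth in the general theory of error bounds [2]. Theorem 4 gives the exact constant and rules out intermediate rates. We now show that its worst case does not require a special design matrix.

Suppose that the two classes have equal size, and that the columns are centered with $\|\mathbf X_j\|_2^2=n$. Let $\bar z_j=n^{-1}\sum_iy_ix_{ij}$. After relabeling the columns and changing a sign, we may assume that $\bar z_1=\max_j|\bar z_j|$. Define

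$$\delta=\bar z_1-\max_{j\ge2}|\bar z_j|,\qquad A_\pm=\max\{y_ix_{i1}:y_i=\pm1\},$$

where an empty maximum is zero. The mean of $y_ix_{i1}$ in each class is $\bar z_1$, so $A_\pm\ge\bar z_1$.

*Theorem 5:* In this setting, let $0<h<1$, $\delta>0$, and $A_+\ne A_-$. Put

$$\omega_1=\frac{1-h}{\max(A_+,A_-)},\qquad\omega_2=\frac{2(1-h)}{A_++A_-}.$$

Suppose that

$$\omega_2\big(2\lambda_0+\sqrt{2c_h\lambda_0}\big)<\delta,\qquad \bar z_1-2\lambda_0\omega_2<\lambda<\bar z_1-2\lambda_0\omega_1.\tag{IV.3}$$

Then GCD started at zero satisfies (IV.2), where $\nu$ is the number of indices $i$ that maximize $y_ix_{i1}$.

Since $\omega_1<\omega_2$, condition (IV.3) defines a nonempty open set of penalties. If $n\ge4$ and the predictors have a joint density before standardization, then $\delta>0$, $A_+\ne A_-$, and $\nu=1$ almost surely. Hence the bound $\lim r^3\Delta_r\le n^2h/4$ is attained on almost every such data set.

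In particular, the linear convergence in [19, Theorem 2] does not extend to (II.1) with the Epanechnikov kernel, although the summary in [19, Section VI] makes no such exception. The cause is a nonunique intercept, a phenomenon familiar from the SVM [3].

## V. Discussion

We have found two limits on the computational theory of the elastic-net DCSVM. Under Assumption 1, no polynomial-time algorithm returns its exact predictions unless PosSLP is solvable in polynomial time. For the Epanechnikov kernel, GCD can identify the support exponentially late, and its sharp asymptotic rate with an unpenalized intercept is $r^{-3}$.

Theorems 1 and 3 concern exact answers on constructed data, where the decisive quantities are extremely small. Theorem 5 concerns generic data, but it requires equal class sizes and penalties near the start of the solution path. These results do not conflict with the estimation error bound or the running times reported in [19].

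We have assumed $\lambda_0>0$ throughout, and the pure lasso case is left open. It would also be interesting to have an analogue of Theorem 2 for the Gaussian kernel, whose optimality conditions are not algebraic.

## Appendix

Two of our constructions use the following device. The *mirrored data set* of vectors $\mathbf z_1,\dots,\mathbf z_{n/2}$ consists of the observations $(1,\mathbf z_i)$ and $(-1,-\mathbf z_i)$. Its objective is even in $\beta_0$. Hence $0\in I$, and for all $\boldsymbol\beta$ and $j\ge1$,

$$g_0(0,\boldsymbol\beta)=0,\qquad\frac n2g_j(0,\boldsymbol\beta)=\sum_i\alpha(\mathbf z_i^{\mathrm T}\boldsymbol\beta)z_{ij}.$$

We call the last sum the *total score* of coordinate $j$.

### A. Proof of Theorem 1

Repeated squaring is a standard device in exact numerical complexity [7], [17]. Extracting a product from four evaluations of a smooth function is used for neural networks in [13]. Our blocks adapt that idea to the optimality equations of a convex function.

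By Assumption 1 and the symmetry of $K$, there is an open interval $J\subset(0,\infty)$ on which $L_h$ is four times continuously differentiable, with $L_h''>0$ and $L_h'''\ne0$. Shrinking $J$, we may assume that these derivatives are bounded and that $|L_h'''|$ is bounded away from zero. Apart from this, we use only that $\alpha$ is continuous, nonincreasing, and $[0,1]$-valued, with $\alpha(0)\ge1/2$. The logistic loss has all of these properties.

On $J$, the function $\alpha(\tau)/\tau$ is positive, continuous, and strictly decreasing. Fix $\tau_0\in J$ such that $\rho=\alpha(\tau_0)/\tau_0$ is rational, and put $\varsigma=-\operatorname{sign}L_h'''(\tau_0)$. All constants in this proof depend only on $K$ and $h$.

*a) A layered circuit:* Replace the value $q$ by $2q-1$, so that $q_D\ne0$ and $q_D>0$ exactly when $q>0$. By appending multiplications by $q_0$, we may assume that $D$ exceeds any required constant. Every $|q_k|$ is at most $B=2^{2^D}$.

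Let $T=2D+4$. We build layers $0,\dots,T+D$ of nodes. Each node outside layer $0$ has a rule that refers to the preceding layer.

Layers $0,\dots,T$ have two nodes each. In layers $1,\dots,T$, the rule of both nodes is the product of the two preceding nodes.

Layer $T+k$, for $0\le k\le D$, has nodes $[i]$ and $[i]'$ for $0\le i\le k$. For $i<k$, both have the rule $[i]\cdot[0]'$. The nodes $[k]$ and $[k]'$, for $k\ge1$, have the rule $[i]\cdot[j]'$ if $q_k=q_iq_j$. They have the rule $[i]\cdot[0]'\pm[j]\cdot[0]'$ if $q_k=q_i\pm q_j$.

Thus each rule has at most two terms, and each term is a signed product of two distinct nodes. Let $Q_\ell$ be the homogeneous quadratic map given by the rules of layer $\ell$. Starting from $(1,1)$ in layer $T$, these maps produce in layer $T+k$ the vector $\mathbf q_k$ that lists each of $q_0,\dots,q_k$ twice. Let $o$ be node $[D]$ of the last layer, and let $m=O(D^2)$ be the number of nodes.

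*b) The data:* Form a multiset $\mathcal A\subset\{0,\pm1\}^m$ as follows.

- For each term of the rule of a node $k$, with factors $i,j$ and sign $\sigma$, include the *block* of four vectors
$$\xi\mathbf e_i+\eta\mathbf e_j+\varsigma\sigma\xi\eta\,\mathbf e_k,\qquad\xi,\eta\in\{-1,1\}.$$
- For each node $j$ of layer $0$, include two copies of $\mathbf e_j$.
- Add pairs $\{\mathbf e_j,-\mathbf e_j\}$ until every node belongs to the support of exactly $d$ vectors, where $d$ is the largest count before this step. This is possible because all counts are even.

Then $N=|\mathcal A|$ is polynomial in $D$, and $N\ge md/3$. Take the mirrored data set of the vectors

$$(\mathbf 1+\mathbf a,\ \mathbf 1-\mathbf a,\ a_o)\quad(\mathbf a\in\mathcal A),\qquad(\mathbf 0,\mathbf 0,1).$$

Here $p=2m+1$ and $n=2(N+1)$. Set $\Lambda_0=\rho mN$ and $\lambda_0=2\Lambda_0/n$, so that $\lambda_0\ge\rho p/6$. Write $\Lambda=n\lambda/2\in[0,1]$.

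Let $(\tau,\mathbf u)\in\mathbb R\times\mathbb R^m$ be the unique minimizer of

$$\sum_{\mathbf a\in\mathcal A}L_h(\tau+\mathbf a^{\mathrm T}\mathbf u)+\frac{\rho N}2\tau^2+\Lambda\tau+\frac{\Lambda_0}2\|\mathbf u\|_2^2.$$

It satisfies

$$\Lambda_0\mathbf u=\sum_{\mathbf a}\alpha(\tau+\mathbf a^{\mathrm T}\mathbf u)\,\mathbf a,\qquad\rho N\tau+\Lambda=\sum_{\mathbf a}\alpha(\tau+\mathbf a^{\mathrm T}\mathbf u).\tag{A.1.1}$$

The first equation gives

$$\|\mathbf u\|_\infty\le d/\Lambda_0\le\epsilon:=3/(\rho m^2).$$

Since $|\mathbf a^{\mathrm T}\mathbf u|\le3\epsilon$, the second equation and the uniform continuity of $\alpha$ give $\rho\tau-\alpha(\tau)\to0$ as $D\to\infty$. This convergence is uniform over programs and over $\Lambda$. The function $\rho\tau-\alpha(\tau)$ increases with slope at least $\rho$, so $\tau\to\tau_0$. For large $D$, we therefore have $[\tau-3\epsilon,\tau+3\epsilon]\subset J$ and

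$$\beta_j^\pm:=\tfrac12(\tau/m\pm u_j)>0\qquad(1\le j\le m).$$

At intercept zero and slopes $(\boldsymbol\beta^+,\boldsymbol\beta^-,0)$, the margin associated with $\mathbf a$ is $\tau+\mathbf a^{\mathrm T}\mathbf u$. By (A.1.1), the total score of $\beta_j^\pm$ is

$$\rho N\tau+\Lambda\pm\Lambda_0u_j=\Lambda+2\Lambda_0\beta_j^\pm.$$

By (II.2), this point is optimal when the last predictor is deleted. The intercept is unique in that problem because $L_h''>0$ on $J$. The total score of the last predictor at this point is

$$\alpha(0)+\Lambda_0u_o.\tag{A.1.2}$$

*c) The minimizer follows the rules:* For $R=\max(|x|,|y|,|w|)\le\epsilon$, define

$$\Psi(x,y,w)=\sum_{\xi,\eta=\pm1}\xi\eta\,L_h'(\tau+\xi x+\eta y+\xi\eta w).$$

We have

$$\Psi(x,y,0)=\int_{-x}^x\int_{-y}^yL_h'''(\tau+s+t)\,\mathrm ds\,\mathrm dt$$

and $\partial_w\Psi=4L_h''(\tau)+O(R)$. Consequently,

$$\Psi(x,y,w)=4w\{L_h''(\tau)+O(R)\}+4xy\{L_h'''(\tau)+O(R)\}.\tag{A.1.3}$$

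Both errors in (A.1.3) are relative errors, which is essential below.

A block consists of all sign vectors on its three nodes whose entries have product $\varsigma\sigma$. It is therefore symmetric in these nodes. Let $k$ be any one of them, and let $i,j$ be the other two. The block contributes

$$\varsigma\sigma\,\Psi(u_i,u_j,\varsigma\sigma u_k)=4u_k\{L_h''(\tau)+O(R)\}+4\varsigma\sigma u_iu_j\{L_h'''(\tau)+O(R)\}$$

to $\sum_{\mathbf a}L_h'(\tau+\mathbf a^{\mathrm T}\mathbf u)a_k$. A pair $\pm\mathbf e_k$ contributes $2u_k\{L_h''(\tau)+O(|u_k|)\}$.

Let $\mathbf u_\ell$ be the part of $\mathbf u$ in layer $\ell$. Put $M_\ell=\|\mathbf u_\ell\|_\infty$, with $M_{T+D+1}=0$, and $R_\ell=\max(M_{\ell-1},M_\ell,M_{\ell+1})$. Consider a node in layer $\ell\ge1$. At most two blocks come from its own rule. In every other block containing it, the product term is $O(M_\ell M_{\ell+1})$. Summing the contributions in (A.1.1) gives, coordinatewise,

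$$\{\Lambda_0+dL_h''(\tau)\}\mathbf u_\ell=4|L_h'''(\tau)|\,Q_\ell(\mathbf u_{\ell-1})+O(dM_\ell R_\ell+M_{\ell-1}^2R_\ell).$$

Let $\gamma=4|L_h'''(\tau)|/\{\Lambda_0+dL_h''(\tau)\}$. Then $0<\gamma=O(1/\Lambda_0)$, and

$$\mathbf u_\ell=\gamma Q_\ell(\mathbf u_{\ell-1})+O(\epsilon M_\ell R_\ell+\gamma M_{\ell-1}^2R_\ell).$$

Since $R_\ell\le\epsilon$ and $\|Q_\ell(\mathbf u_{\ell-1})\|_\infty\le2M_{\ell-1}^2$, for large $D$ we obtain

$$M_\ell\le3\gamma M_{\ell-1}^2\le M_{\ell-1}^2.\tag{A.1.4}$$

Thus $R_\ell=M_{\ell-1}$. Substituting this and (A.1.4) into the error term yields

$$\|\mathbf u_\ell-\gamma Q_\ell(\mathbf u_{\ell-1})\|_\infty\le C\gamma M_{\ell-1}^3\tag{A.1.5}$$

for a constant $C\ge1$. We take $D$ so large that $C\epsilon\le1/2$.

*d) The sign of the output:* Exchanging the two nodes of any layer $\ell\le T$ leaves $\mathcal A$ unchanged. By uniqueness, $\mathbf u_\ell=\epsilon_\ell(1,1)$ for some number $\epsilon_\ell$.

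If $\epsilon_0=0$, then $\mathbf u=\mathbf 0$ by (A.1.4). Blocks and pairs sum to zero, so (A.1.1) at a node of layer $0$ would read $0=2\alpha(\tau)$, which is false. Hence $\epsilon_0\ne0$. By (A.1.5), $\epsilon_\ell\ge\gamma\epsilon_{\ell-1}^2/2>0$ for $1\le\ell\le T$. Together with (A.1.4), this gives

$$0<C\epsilon_T\le2^{-2^T}.$$

For $k\ge1$ define $\epsilon_{T+k}=\gamma\epsilon_{T+k-1}^2$, which lies in $(0,\epsilon_T]$. Put

$$\mathbf w_k=\mathbf u_{T+k}/\epsilon_{T+k},\qquad E_k=\|\mathbf w_k-\mathbf q_k\|_\infty.$$

Then $E_0=0$. If $E_{k-1}\le1$, then $\|\mathbf w_{k-1}\|_\infty\le2B$, and (A.1.5) gives

$$E_k\le6BE_{k-1}+8B^3C\epsilon_T.$$

Since $2^T=16\cdot4^D>(2^D+3)(D+3)$, induction shows that

$$E_k\le(8B)^{k+3}C\epsilon_T<1\qquad(k\le D).$$

As $q_D$ is a nonzero integer, $u_o$ is nonzero and has the sign of $q_D$.

Part 2 follows with $\mathbf x_{\mathrm{new}}=(\mathbf e_o,-\mathbf e_o)$, whose decision value is $u_o$.

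For Part 1, we have $\Lambda=\alpha(0)\ge1/2$. By (II.2) and the uniqueness of the slopes, $\hat\beta_p=0$ if and only if (A.1.2) has absolute value at most $\Lambda$. By (A.1.4), $\Lambda_0|u_o|=O(\epsilon^2)<1$ for large $D$. Hence this happens exactly when $u_o\le0$. □

### B. Proofs of Theorem 2 and Corollary 1

We begin with facts about the Epanechnikov loss that are also used in Appendix C. Fix a minimizer $\hat{\mathbf b}$, with margins $\hat v_i$, weights $\hat\alpha_i=\alpha(\hat v_i)$, and scores $\hat g_j$. Let $\zeta_j=\hat g_j-2\lambda_0\hat\beta_j$. By (II.2), $|\zeta_j|\le\lambda$ and $\zeta_j\hat\beta_j=\lambda|\hat\beta_j|$. Expanding $F$ gives

$$F(\mathbf b)-F^*=\frac1n\sum_i\int_{\hat v_i}^{v_i(\mathbf b)}\{\hat\alpha_i-\alpha(t)\}\,\mathrm dt+\lambda_0\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|_2^2+\sum_{j\ge1}(\lambda|\beta_j|-\zeta_j\beta_j).\tag{A.2.1}$$

All terms are nonnegative. Since $\alpha$ is monotone and $c_h$-Lipschitz,

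$$\sum_i\{\alpha(v_i(\mathbf b))-\hat\alpha_i\}^2\le2nc_h\{F(\mathbf b)-F^*\}.\tag{A.2.2}$$

In particular, the weights do not depend on the chosen minimizer. We call the problem *degenerate* if every $\hat\alpha_i$ is $0$ or $1$, that is, if no optimal margin lies in the window. Write $f=F-\lambda\|\boldsymbol\beta\|_1$ for the smooth part of $F$.

*Lemma 1:* Suppose that $\hat\alpha_i\in[\theta,1-\theta]$ for some $i$ and some $\theta>0$. Then there is $\mu>0$ such that $\nabla^2f\succeq\mu\mathbf I$ on the ball of radius $\mu$ about $\hat{\mathbf b}$. In particular, the minimizer is unique. For rational input and rational $\theta$, such a rational $\mu$ can be computed in polynomial time.

*Proof:* The margin $\hat v_i$ is at distance at least $\theta/c_h$ from both ends of the window. By (II.3), $L_h''(v)\ge\theta/(2h)$ whenever $|v-\hat v_i|\le\theta/(2c_h)$. At points whose $i$th margin lies in this range, the quadratic form of $\nabla^2f$ at $(s_0,\mathbf s)$ is at least

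$$\frac\theta{2nh}(s_0+\mathbf x_i^{\mathrm T}\mathbf s)^2+2\lambda_0\|\mathbf s\|_2^2.$$

The claim follows from $s_0^2\le2(s_0+\mathbf x_i^{\mathrm T}\mathbf s)^2+2\|\mathbf x_i\|_2^2\|\mathbf s\|_2^2$. □

*Lemma 2:* For rational input, one can compute in polynomial time a rational $\theta\in(0,1/4)$ such that either the problem is degenerate or some $\hat\alpha_i$ lies in $[\theta,1-\theta]$.

*Proof:* Suppose that $|\hat\alpha_i-a_i|<\theta$ for all $i$, where $\mathbf a\in\{0,1\}^n$. If $n\theta<1$, then the integer $\sum_ia_iy_i$ is zero by (II.2). Define

$$\beta_j^{\mathbf a}=S\Big(\frac1n\sum_ia_iy_ix_{ij},\lambda\Big)\Big/(2\lambda_0).$$

Then $|\mathbf x_i^{\mathrm T}(\boldsymbol\beta^{\mathbf a}-\hat{\boldsymbol\beta})|\le R\theta$, where $R=p\max_{i,j}x_{ij}^2/(2\lambda_0)$. Consider the requirements

$$v_i(\beta_0,\boldsymbol\beta^{\mathbf a})\le1-h\quad\text{if }a_i=1,\qquad v_i(\beta_0,\boldsymbol\beta^{\mathbf a})\ge1+h\quad\text{if }a_i=0.$$

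Each is an upper or a lower bound on $\beta_0$. The right side of (II.3) is at least $t^2/(4h^2)$, so $\hat\beta_0$ violates each bound by at most $R\theta+2h\sqrt\theta$.

All the bounds are integer multiples of $1/W$, for an integer $W$ that is independent of $\mathbf a$ and computable in polynomial time. Choose $\theta<\min(1/4,1/n)$ with $2(R\theta+2h\sqrt\theta)<1/W$. Then no lower bound exceeds an upper bound, so some $\beta_0$ meets all the requirements. The point $(\beta_0,\boldsymbol\beta^{\mathbf a})$ has weights $\mathbf a$ and satisfies (II.2). Hence the problem is degenerate. □

The next lemma uses the idea of Tardos [18] of settling one variable at a time from a rounded problem.

*Lemma 3:* Let $\mu\in(0,1/2)$ be given, and let $\mu\mathbf I\preceq\mathbf A\preceq\mathbf I$ be of order $k$. The function $\frac12\mathbf x^{\mathrm T}\mathbf A\mathbf x+\mathbf c^{\mathrm T}\mathbf x$ can be minimized exactly, subject to nonnegativity of any specified coordinates, using a number of arithmetic operations and comparisons that is polynomial in $k$ and $\log(1/\mu)$.

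*Proof:* An unconstrained coordinate can be eliminated by taking a Schur complement, which preserves the eigenvalue bounds. So assume that all coordinates are constrained. If $\mathbf c=\mathbf 0$, the solution is zero. Otherwise rescale so that $\|\mathbf c\|_\infty=1$.

Let $\mathbf x$ be the solution and put $\mathbf w=\mathbf A\mathbf x+\mathbf c$. Then $\mathbf x,\mathbf w\ge\mathbf 0$, $x_jw_j=0$ for all $j$, and $\|\mathbf x\|_2\le\sqrt k/\mu$. Since $1\le\|\mathbf w\|_\infty+\|\mathbf x\|_2$, some entry of $\mathbf x$ or $\mathbf w$ is at least $1/(2k)$.

For perturbed data $(\mathbf A',\mathbf c')$ with $\mathbf A'\succeq\mu\mathbf I/2$, adding the two variational inequalities shows that the solution moves by at most

$$\frac2\mu\big(\|\mathbf A'-\mathbf A\|\,\|\mathbf x\|_2+\|\mathbf c'-\mathbf c\|_2\big).$$

Hence rounding the data to $O(\log(k/\mu))$ bits changes every entry of $\mathbf x$ and $\mathbf w$ by less than $1/(4k)$. The rounding is done by bisection, and the rounded problem is solved exactly in polynomial time [12].

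Some entry of its solution pair exceeds $1/(4k)$, and the corresponding true entry is positive. If this entry is $x_j$, drop the constraint on $x_j$ and eliminate it. If it is $w_j$, set $x_j=0$. After at most $k$ rounds, back substitution gives the solution. □

*Proof of Theorem 2:* We combine Newton's method with an algebraic separation bound, as was done for branching processes in [6]. Two published results are needed.

- A convex function that can be evaluated in polynomial time at rational points can be minimized over a rational ball, to within $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$ [10, Chapter 4].
- Suppose that a point of $\mathbb R^k$, $k\ge2$, is the only solution of $l$ polynomial equations and weak inequalities of degree at most two, with integer coefficients bounded by $H$. Then each of its nonzero coordinates has absolute value at least $(2^{4+k/2}\max\{H,2k+2l\})^{-k4^k}$. This is a special case of the main theorem of [11].

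The inequalities $F^*\le F(\mathbf 0)$ and $L_h\ge L$ give a ball, of polynomial bit size, that contains all minimizers. By the first result and (A.2.2), we can compute every $\hat\alpha_i$ to within $\theta/4$, where $\theta$ is from Lemma 2. This decides whether the problem is degenerate. If it is, rounding gives the weights exactly, and (II.2) gives $\hat{\boldsymbol\beta}$ exactly.

Otherwise Lemma 1 applies, and

$$F(\mathbf b)-F^*\ge\frac\mu2\min\{\|\mathbf b-\hat{\mathbf b}\|_2,\mu\}^2.$$

We can therefore compute a rational $\mathbf b^{(0)}$ that approximates $\hat{\mathbf b}$ to any polynomial number of bits.

If $\lambda>0$, take $\mathbf b^{(0)}$ so close that $|g_j(\mathbf b^{(0)})-\hat g_j|<\lambda$ for all $j$. Let $s_j\in\{-1,1\}$ be the sign of $g_j(\mathbf b^{(0)})$, with either choice at zero. By (II.2), $s_j\hat\beta_j\ge0$. Thus $\hat{\mathbf b}$ minimizes the smooth function $f+\lambda\sum_js_j\beta_j$ on the cone

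$$\mathcal C=\{\mathbf b:s_j\beta_j\ge0,\ 1\le j\le p\}.$$

If $\lambda=0$, use $f$ and $\mathcal C=\mathbb R^{p+1}$.

Let $\mathbf b^{(t+1)}$ minimize over $\mathcal C$ the second-order Taylor polynomial of this smooth function at $\mathbf b^{(t)}$. Choose a rational $M>2\mu$, of polynomial bit size, that bounds both $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$. Suppose that $\mathbf b^{(t)}$ lies in the ball of Lemma 1. Adding the variational inequalities for $\mathbf b^{(t+1)}$ and $\hat{\mathbf b}$ gives

$$\begin{aligned}\mu\|\mathbf b^{(t+1)}-\hat{\mathbf b}\|_2&\le\|\nabla f(\hat{\mathbf b})-\nabla f(\mathbf b^{(t)})-\nabla^2f(\mathbf b^{(t)})(\hat{\mathbf b}-\mathbf b^{(t)})\|_2\\&\le\frac M2\|\mathbf b^{(t)}-\hat{\mathbf b}\|_2^2.\end{aligned}$$

Starting within distance $\min(\mu,\mu/M)$, we obtain $\|\mathbf b^{(t)}-\hat{\mathbf b}\|_2\le2^{-2^t}$. By (II.3) and Lemma 3, each step takes polynomially many arithmetic operations and comparisons.

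Finally, fix a closed piece of $\alpha$ containing each $\hat v_i$, and a closed piece of $S(\cdot,\lambda)$ containing each $\hat g_j$. Membership in these pieces, together with (II.2), is a system of degree at most two whose only solution is $\hat{\mathbf b}$. Its coefficients have polynomial bit size, whichever pieces are chosen. By the second cited result, every nonzero $|\hat\beta_j|$ is at least $2^{-2^P}$, where $P$ is an explicit polynomial in the input size.

Thus $P+2$ Newton steps determine all the signs. The threshold $2^{-2^P}$ is obtained by repeated squaring. By Section II-C, the whole computation takes polynomial time with a PosSLP oracle. The converse reduction is Part 1 of Theorem 1, because $\alpha(0)$ is rational. □

*Proof of Corollary 1:* If some piece is nonconstant, then Assumption 1 holds and $\alpha(0)$ is rational, so Theorem 1 applies. If $K$ is a step function, then $L_h$ is a nonnegative rational combination of the functions

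$$\int_a^b(t-v)_+\,\mathrm dt=\min\Big\{\tfrac12\xi^2+(b-a)\eta:\ \xi+\eta\ge b-v,\ \eta\ge0\Big\}$$

with rational $a<b$. Hence (II.1) is a rational convex quadratic program of polynomial size, and [12] applies. □

### C. Analysis of the GCD Algorithm

*a) Convergence:* Each update in (IV.1) minimizes a strongly convex majorizer of $F$ in one coordinate. Therefore no update increases $F$, and

$$\Delta_r-\Delta_{r+1}\ge c\|\mathbf b^{r+1}-\mathbf b^r\|_2^2\tag{A.3.1}$$

for some $c>0$, as in [19]. Constants in this appendix may depend on the data and the tuning parameters.

Let $\mathbf b'$ be the point just before coordinate $j$ is updated, and put $c_0=c_h$. By the optimality of the update,

$$g_j(\mathbf b')-g_j(\mathbf b^{r+1})-c_j(\beta_j^{r+1}-\beta_j^r)$$

is the $j$th coordinate of a subgradient of $F$ at $\mathbf b^{r+1}$. The scores are Lipschitz, so this subgradient has norm $O(\|\mathbf b^{r+1}-\mathbf b^r\|_2)$. It tends to zero by (A.3.1). Since the sublevel sets are bounded, $\Delta_r\to0$ and $d_r\to0$.

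*b) Proof of Theorem 3:* Name the slopes $s_1,\dots,s_k,w_0,\dots,w_k$. Take the mirrored data set of the $2k+2$ vectors whose inner products with $\boldsymbol\beta$ are

$$s_j+w_{j-1}-w_j,\quad\tfrac12w_j\qquad(1\le j\le k),\qquad-\tfrac25w_0,\qquad w_k.$$

Let $\mathbf Z$ have these vectors as rows. Its absolute row sums are at most $3$, and its absolute column sums are at most $5/2$. Hence $\|\mathbf Z\|^2\le15/2$. Since $c_h=3/2$, the Hessian in $\boldsymbol\beta$ of $nf/2$ lies between $\mathbf I$ and $13\mathbf I$.

The intercept remains zero throughout the algorithm. Consider the box

$$0\le s_j\le\tfrac12,\qquad0\le w_j\le\bar w_j:=\tfrac13(3/10)^{2^j}.$$

Put $\phi_j=1-\alpha(s_j+w_{j-1}-w_j)$ for $1\le j\le k$, and set $\phi_0=1/10=\bar w_0$ and $\phi_{k+1}=0$. In the box, (II.3) gives

$$0\le\phi_j\le3\bar w_{j-1}^2=\bar w_j\qquad(1\le j\le k),$$

and all remaining margins have weight one. The total scores of $s_j$ and $w_j$ are therefore $1-\phi_j$ and $\frac12+\phi_j-\phi_{j+1}$. The updates become

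$$s_j\leftarrow\tfrac35s_j+\tfrac25\big(\tfrac12-\phi_j\big),\qquad w_j\leftarrow\frac{(C_jw_j+\phi_j-\phi_{j+1})_+}{C_j+1},\tag{A.3.2}$$

with constants $C_j>0$. They preserve the box.

Fix $j\ge1$. During the first $2^j$ cycles, (A.3.2) gives

$$\tfrac12-s_j\ge\tfrac12(3/5)^{2^j}=\tfrac12(9/25)^{2^{j-1}}\ge\bar w_{j-1}.$$

Hence $s_j+w_{j-1}-w_j\le1/2$, so $\phi_j=0$ and $w_j$ remains zero.

By part a), the iterates converge to the minimizer, which therefore lies in the box. There, (II.2) reads

$$s_j=\tfrac12-\phi_j>0,\qquad w_j=(\phi_j-\phi_{j+1})_+.$$

Suppose that $j$ is the first index with $w_j=0$. Then $\phi_{j+1}=0$, and consequently $\phi_j=0$. This excludes $j=0$. For $j\ge1$, it gives $s_j=1/2$. But then $\phi_j=1-\alpha(\frac12+w_{j-1})>0$, a contradiction. So all the slopes are positive. □

*c) Proof of Theorem 4:* Suppose first that the problem is not degenerate. By Lemma 1, $F$ is strongly convex near its minimizer. The subgradient bound in part a) and (A.3.1) then give $\Delta_{r+1}\le C(\Delta_r-\Delta_{r+1})$ for large $r$. So the first alternative holds.

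Now suppose that the problem is degenerate. Fix the slopes at $\hat{\boldsymbol\beta}$, and move the intercept a small distance $t$ beyond an endpoint of $I$. Some number $\nu$ of margins enter the window, each to depth $t$, and the other weights do not change. Here $\nu$ depends only on the endpoint. We have $\nu\ge1$, since otherwise (II.2) would still hold.

Each term $y_i\alpha(v_i)$ is nonincreasing in $\beta_0$, so these changes do not cancel in $g_0$. By (II.3), the intercept update moves towards $I$ by

$$\frac\nu{nc_h}\cdot\frac{t^2(3h-t)}{4h^3}=\frac{\nu t^2}{nh}+O(t^3).\tag{A.3.3}$$

For a general point, let $t=\operatorname{dist}(\beta_0,I)$ and $e=\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|_\infty$. The function $L_h''$ is Lipschitz and vanishes at every optimal margin. Therefore

$$g_j(\mathbf b)=\hat g_j+O((t+e)^2),\qquad g_0(\mathbf b)=g_0(\beta_0,\hat{\boldsymbol\beta})+O(e(t+e)).$$

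If $g_j$ is replaced by $\hat g_j$, the $j$th slope update is a contraction with factor $c_j/(c_j+2\lambda_0)$ and fixed point $\hat\beta_j$. Let $t_r,e_r$ be the values of $t,e$ at $\mathbf b^r$; both tend to zero. Applying the preceding estimates successively within a cycle gives, for some $\vartheta<1$ and all large $r$,

$$e_{r+1}\le\vartheta e_r+Ct_r^2,\tag{A.3.4}$$

$$t_{r+1}=t_r-\frac\nu{nh}t_r^2+O(t_r^3+e_{r+1}t_r+e_{r+1}^2).\tag{A.3.5}$$

In (A.3.5), $\nu$ corresponds to the side of $I$ on which $\beta_0^r$ lies.

If $t_r^{3/2}\le e_r$ for all large $r$, then $e_{r+1}\le(\vartheta+Ce_r^{1/3})e_r$. Hence $e_r$ and $t_r$ decay geometrically. So does $\Delta_r$, because $F$ is locally Lipschitz.

Otherwise $e_r<t_r^{3/2}$ for arbitrarily large $r$. At a sufficiently large such $r$, (A.3.4) gives

$$e_{r+1}\le(\vartheta+Ct_r^{1/2})\,t_r^{3/2},$$

and the intercept moves by $O(t_r^2)$. It therefore stays on the same side of $I$, and $e_{r+1}<t_{r+1}^{3/2}$. By induction, both properties persist. Now (A.3.5) gives

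$$\frac1{t_{r+1}}-\frac1{t_r}\to\frac\nu{nh},$$

so $rt_r\to nh/\nu$. Since $t_{r+1}/t_r\to1$, (A.3.4) also gives $e_r=O(t_r^2)$. Thus $d_r/t_r\to1$.

It remains to evaluate (A.2.1), taking $\hat{\mathbf b}$ to be the limit of the iterates. By (II.3), each of the $\nu$ entering margins contributes $(1+o(1))t_r^3/(4nh^2)$. The other margins eventually contribute zero. The quadratic term is $O(t_r^4)$.

The last sum in (A.2.1) eventually vanishes. This is immediate if $\lambda=0$. If $|\hat g_j|<\lambda$, then (IV.1) gives $\beta_j^r=0$ for large $r$. If $|\hat g_j|\ge\lambda>0$, then $\zeta_j=\lambda\operatorname{sign}\hat g_j$, and $\beta_j^r$ is eventually zero or of that sign. Hence

$$\Delta_r=(1+o(1))\frac{\nu t_r^3}{4nh^2}=(1+o(1))\frac{n^2h}{4\nu^2r^3}.\qquad\square$$

*d) Proof of Theorem 5:* Replacing every $(y_i,\mathbf x_i)$ by $(-y_i,-\mathbf x_i)$ only changes the sign of the intercept. So assume that $A_+>A_-$. Write $\lambda=\bar z_1-2\lambda_0\omega$, where $\omega_1<\omega<\omega_2$. By (IV.3),

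$$\lambda>\max_{j\ge2}|\bar z_j|+\omega\sqrt{2c_h\lambda_0}.\tag{A.3.6}$$

Because the classes have equal size, (II.2) shows that all optimal weights equal one, that $\hat{\boldsymbol\beta}=\omega\mathbf e_1$, and that

$$I=[A_-\omega-(1-h),\ \bar b],\qquad\bar b=1-h-A_+\omega.$$

This interval is nonempty because $\omega<\omega_2$, and $\bar b<0$ because $\omega>\omega_1$.

By (A.2.1), $F(\mathbf 0)-F^*=\lambda_0\omega^2$. No update increases $F$. Hence (A.2.2) and the Cauchy–Schwarz inequality give

$$|g_j(\mathbf b)-\bar z_j|\le\omega\sqrt{2c_h\lambda_0}\qquad(1\le j\le p)$$

at every point visited by the algorithm. By (A.3.6), the slopes $\beta_2,\dots,\beta_p$ remain zero, and $g_1>0$ throughout.

We claim that the iterates remain in the region

$$0\le\beta_1\le\omega,\qquad\bar b<\beta_0\le0.$$

Take a point of this region and put $t=\beta_0-\bar b$. Every margin in the negative class is at most $A_-\omega-\bar b<1-h$. Every margin in the positive class is at most $1-h+t$, and it can exceed $1-h$ only if $x_{i1}>0$. Thus $0<g_1\le\bar z_1$, and the slope update keeps $\beta_1$ in $[0,\omega]$.

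For each of the $n/2$ positive observations,

$$0\le1-\alpha(v_i)\le\min\{c_ht,\ 3t^2/(4h^2)\}.$$

The intercept update therefore replaces $t$ by a number $t^+$ with

$$0\le t-t^+\le\tfrac12\min\{t,\ t^2/h\}.$$

This proves the claim, and it gives $1/t^+-1/t\le1/h$. Consequently,

$$d_r\ge\big(|\bar b|^{-1}+r/h\big)^{-1}\qquad(r\ge0).$$

The first alternative of Theorem 4 is impossible, so (IV.2) holds. The margins that enter the window to the right of $\bar b$ are exactly those with $y_ix_{i1}=A_+$, which identifies $\nu$. □
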